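# A Tight $H^{1/4}$ Barrier to Horizon-free Reinforcement Learning in Linear MDPs with a Shared Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2023) proved that linear mixture MDPs with adversarial rewards in $[0,1/H]$ can be learned with regret that is logarithmic in both the horizon $H$ and the number of states $S$. Their theorem needs only the *unknown* parameter to be the same at every step; the known features may change. We show that this guarantee cannot be extended to linear MDPs, and we determine the price. Suppose that $\mathbb P_h(s'|s,a)=\langle\phi_h(s,a),\mu(s')\rangle$, with known $d$-dimensional features and a single unknown $\mu$. Then every algorithm has regret $\Omega\big(d\sqrt{K\min\{S,\sqrt H\}}\big)$ over $K$ episodes, for all large $K$, even for one fixed and known reward and even in constant dimension. We also prove an upper bound that matches up to logarithmic factors and an additive term polynomial in $d,S,H$. Its dependence on $S$, $H$ and $K$ persists under oblivious adversarial linear rewards. Thus sharing the parameter, which removes the factor $\sqrt H$ in linear mixture MDPs, only reduces it to $H^{1/4}$ in linear MDPs.

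## 1 Introduction

In episodic reinforcement learning (RL), an agent plays $K$ episodes of length $H$ in an unknown Markov decision process (MDP). If the return of an episode is at most $1$, one may hope that long episodes are no more costly to learn than short ones. Such *horizon-free* regret bounds are known for tabular MDPs (Zhang et al., 2021), linear mixture MDPs (Zhou and Gu, 2022) and fully stationary linear MDPs (Zhang et al., 2024). Ji et al. (2023) obtained one for adversarial rewards in $[0,1/H]$. In a linear mixture MDP with dimension $d$, $S$ states and $A$ actions, their regret is $\tilde O\big((d+\log(S^2A))\sqrt K+d^2\big)$.

The usual explanation is that one unknown parameter governs all $H$ steps, so each episode supplies $H$ samples of it. For the theorem of Ji et al., this is indeed the only homogeneity required. Since $S$ enters through a logarithm, a step counter can be appended to the state. The known features and the rewards may then vary arbitrarily with the step. In a linear MDP, the same device multiplies the dimension by $H$. This leads to the following question.

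> *In a linear MDP, does sharing the unknown parameter across steps give regret logarithmic in both $H$ and $S$? If not, what is the exact price?*

We show that it does not, and that the price is a factor $\min\{\sqrt S,H^{1/4}\}$. Our contributions are as follows.

- We prove the lower bound $\Omega\big(\min\{K,\ d\sqrt{K\min\{S,\sqrt H\}}\}\big)$ for every $d\ge9$. The reward in the hard instance is fixed, known, stationary, linear and bounded by $1/H$.
- We prove an upper bound whose leading term matches, up to logarithms, for a fixed reward. For adversarial linear rewards, it matches in $S$, $H$ and $K$.
- We trace the exponent $1/4$ to a decoupling inequality (Lemma 6.1) in which a standard deviation takes the place of a variance. Its proof uses regression weights that depend on the *next* state.

The table shows leading terms, without logarithms, for rewards in $[0,1/H]$ and $S\ge\sqrt H$.

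| Model | Unknown parameter | Known features | Regret |
|---|---|---|---|
| Linear mixture (Ji et al., 2023) | shared | may vary | $d\sqrt K$ |
| Linear (Zhang et al., 2024) | shared | stationary | $\mathrm{poly}(d)\sqrt K$ |
| **Linear (this paper)** | **shared** | **may vary** | $dH^{1/4}\sqrt K$ |
| Linear (He et al., 2023) | one per step | stationary | $d\sqrt{HK}$ |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. Total variation, relative entropy and mutual information are $\mathrm{TV}$, $\mathrm{KL}$ and $\mathbb I$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O,\tilde\Theta$ hides polylogarithmic factors.

## 2 Related Work

**RL with linear function approximation.** The two standard models are linear mixture MDPs (Ayoub et al., 2020) and linear MDPs (Jin et al., 2020). With a separate parameter for each step, the minimax regret of linear MDPs is $\tilde\Theta(d\sqrt{HK})$ in our normalization (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023). Deng et al. (2024) study varying features with common weights in contextual MDPs, with bounds polynomial in $H$. Chen and Zhang (2026) study varying action sets in tabular MDPs.

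**Horizon-free RL.** The closest work, besides Ji et al. (2023), is Zhang et al. (2024). They observe that regression weights suited to the value function of one step may not suit that of another. They overcome this when features and rewards are stationary, by showing that the optimal value function varies little with the step. Our lower bound shows that the obstacle they identified is information-theoretic once the features can vary.

Our instance borrows hypercube actions and exits of probability $1/H$ from Zhou et al. (2021) and Zhou and Gu (2022). It combines them with squared-distance matrices, a familiar source of low-rank nonnegative matrices with zero diagonal (Beasley and Laffey, 2009).

**RL with adversarial reward.** For linear MDPs with full information, Sherman et al. (2024) and Cassel and Rosenberg (2024) obtain $\sqrt K$ regret with polynomial dependence on $H$. Our upper bound uses the information-theoretic analysis of Thompson sampling (Russo and Van Roy, 2016), its transfer to adversarial problems by minimax duality (Bubeck et al., 2015; Lattimore and Szepesvári, 2019), and compressed learning targets (Dong and Van Roy, 2018). Goo and Hong (2026) prove that posterior sampling is minimax optimal in tabular and linear mixture MDPs.

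## 3 Preliminaries

### 3.1 MDPs with adversarial reward

The state and action spaces $\mathcal S,\mathcal A$ are finite, with sizes $S,A$. Each episode has $H\ge2$ steps and starts in a fixed state $s_1$. An oblivious adversary fixes rewards $r^k=(r^k_h)_{h\in[H]}$ for $k\in[K]$. In episode $k$, the agent plays a policy $\pi^k$, observes the trajectory up to $s^k_{H+1}$, and then observes $r^k$.

**Assumption 3.1 (Uniform reward).** Each $r_h^k$ belongs to a known set $\mathcal R_h\subseteq[0,1/H]^{\mathcal S\times\mathcal A}$ whose span has dimension at most $p$, where $p\ge1$.

A fixed known reward has $p=1$. Rewards linear in the features have $p\le d$.

**Assumption 3.2 (Linear MDP with a shared parameter).** There are known maps $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$ and one unknown map $\mu:\mathcal S\to\mathbb R^d$ such that
$$\mathbb P_h(s'|s,a)=\langle\phi_h(s,a),\mu(s')\rangle .$$

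Such an MDP is a time-homogeneous linear MDP together with a known calendar of permitted actions. Indeed, give the action $(h,a)$ the feature $\phi_h(s,a)$, and permit it only at step $h$.

We use the customary normalization: $\|\phi_h(s,a)\|_2\le1$, and $\|\sum_s\mu(s)f(s)\|_2\le\sqrt d$ whenever $\|f\|_\infty\le1$. This loses no generality. By John's theorem, a known change of coordinates on the span of the features places their symmetric convex hull between the balls of radii $d^{-1/2}$ and $1$.

### 3.2 Occupancy measure and regret

For $x=(h,s,a)$, write $\phi_x=\phi_h(s,a)$ and $\mathbb P_\mu(\cdot|x)=\langle\phi_x,\mu(\cdot)\rangle$. Write $[\mathbb P_\mu V](x)$ for the mean of $V$ under this law.

The occupancy measure $z^{\pi,\mu}(x)$ is the probability that $(s_h,a_h)=(s,a)$ under policy $\pi$ and parameter $\mu$. It has total mass $H$. The value of $\pi$ in episode $k$ is $\langle z^{\pi,\mu},r^k\rangle$, and
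$$\mathrm{Regret}(K)=\max_\pi\sum_{k=1}^K\langle z^{\pi,\mu}-z^{\pi^k,\mu},r^k\rangle .$$
Throughout, we put
$$m=\min\{S,\sqrt H\},\qquad \iota=\log(2dpSHK).$$

## 4 The Proposed Construction and Algorithm

### 4.1 The hard instance

Let $q=d-8\ge1$. Let $n=\ell^3$, where $\ell\ge2$ is an integer and $H\ge78n^2$. Call the points of $\mathcal I=[\ell]^3$ *cells*, and define
$$\beta_i(j)=\frac{\|i-j\|_2^2}{Z_i},\qquad Z_i=\sum_{j\in\mathcal I}\|i-j\|_2^2 .$$
Thus $\beta_i$ is a distribution on cells that avoids $i$.

Let $L=n\lfloor H/(3n)\rfloor$, so that $H/4\le L\le H/3$. Fix a schedule $i_1,\dots,i_L$ that runs through the cells in $n$ blocks of equal length. Put $i_h=i_L$ for $h>L$.

The states are the *hub states* $(j,b)\in\mathcal I\times\{\pm1\}$ and two absorbing states, $\mathsf{win}$ and $\mathsf{lose}$. The initial state is any hub state. The actions are $a\in\{\pm1\}^q$. The reward is $1/H$ at $\mathsf{win}$ and $0$ elsewhere.

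The unknown is $\theta=(\theta_j)_{j\in\mathcal I}$, with $\theta_j\in\{\pm1\}^q$. Fix $\delta\in(0,1/2]$. A hub state $(j,b)$ is a *hit* at step $h$ if $h\ge2$ and $j=i_{h-1}$. Otherwise it is *live*.

- A hit $(j,b)$ moves to $\mathsf{win}$ if $b=+1$, and to $\mathsf{lose}$ if $b=-1$.
- From a live state at step $h$, action $a$ leads to $(j,b)$ with probability
$$\frac12\left[\Big(1-\frac nH\Big)\beta_{i_h}(j)+\frac1H\Big(1+\frac{b\,\delta\,\langle a,\theta_j\rangle}{q}\Big)\right].\tag{4.1}$$

**Lemma 4.1.** These MDPs satisfy Assumption 3.2 in dimension $d$, with features that do not depend on $\theta$. The reward is linear in these features. Moreover, $\sum_{j\ne i}1/\beta_i(j)\le78n^2$ for every cell $i$.

### 4.2 Posterior sampling of the best policy in hindsight

**A finite game.** Restrict $\mu$ to a set $\mathcal M$ of admissible parameters that is $1/(SHK^2)$-dense for the distance $\max_s\|\mu(s)-\mu'(s)\|_2$. Since $\|\mu(s)\|_2\le\sqrt d$, we can take $\log|\mathcal M|\le CSd\iota$. Replace each $\mathcal R_h$ by a finite subset that is $1/(KH)$-dense in the supremum norm. An *environment* $\omega=(\mu,r^1,\dots,r^K)$ now ranges over a finite set. Fix a prior on this set.

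**Basic rewards.** In each $\mathcal R_h$, choose a basis of its span with maximal volume. By Cramer's rule, every element of $\mathcal R_h$ has coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). Multiply the basis vectors by $H$, and regard each as a reward paid at step $h$ only. We obtain at most $pH$ rewards $g_\alpha$, each $[0,1]$-valued and supported on one step. Every convex combination of admissible rewards has the form
$$\frac1H\sum_\alpha c_\alpha g_\alpha,\qquad |c_\alpha|\le1.\tag{4.2}$$

**A rounded benchmark.** Consider the optimal action-value function of $\omega$ for the reward $K^{-1}\sum_kr^k$. At step $h$, it is specified by at most $p$ coefficients $c_\alpha$ and a term $\langle\phi_h,v\rangle$ with $\|v\|_2\le\sqrt d$. Round these parameters to fixed grids, changing the function by at most $1/(KH)$. Let $\pi^\circ=\pi^\circ(\omega)$ be the resulting greedy policy, with fixed tie-breaking. Each $\pi_h^\circ$ lies in a fixed set of log-cardinality at most $C(d+p)\iota$.

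**Confidence sets.** Let $x_h^k=(h,s_h^k,a_h^k)$, and put
$$\Sigma_k=I+\sum_{k'<k,\,h}\phi_{x_h^{k'}}\phi_{x_h^{k'}}^\top,\qquad \hat\mu_k(s)=\Sigma_k^{-1}\sum_{k'<k,\,h}\phi_{x_h^{k'}}\mathbf 1\{s_{h+1}^{k'}=s\}.$$
Let $B=\sqrt{d\log(1+KH)+2\log(SK)}+\sqrt d$. Let $\mathcal C_k$ consist of all $\mu'$ with $\|\hat\mu_{k'}(s)-\mu'(s)\|_{\Sigma_{k'}}\le B$ for every $s$ and every $k'\le k$. Put $G_k=\mathbf 1\{\mu\in\mathcal C_k\}$.

Let $O_k$ consist of $\pi^k$, the $k$-th trajectory and $r^k$. Let $\mathcal F_k$ be generated by $O_1,\dots,O_{k-1}$ and $G_1,\dots,G_k$. A subscript $k$ on $\mathbb E$ or $\mathbb I$ means that the quantity is computed under the conditional law given $\mathcal F_k$.

> **Algorithm 1.** In episode $k$, use fresh randomness to draw $\pi^k$ from the conditional law of $\pi^\circ$ given $\mathcal F_k$. Play $\pi^k$.

The prior and the bits $G_k$ are not available to a real agent. The next lemma removes both.

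**Lemma 4.2.** Suppose that, for every prior, Algorithm 1 satisfies $\mathbb E\sum_k\langle z^{\pi^\circ,\mu}-z^{\pi^k,\mu},r^k\rangle\le R$. Then some algorithm has expected regret at most $R+C$ on every instance satisfying Assumptions 3.1 and 3.2 with the given features and reward sets.

## 5 Main Results

### 5.1 Hardness result

**Theorem 5.1.** Let $d\ge9$, $S\ge18$, $H\ge5000$ and $K\ge1$. There are features on $S$ states and $2^{d-8}$ actions, and a fixed, known, stationary linear reward in $[0,1/H]$, with the following property. For every algorithm, some $\mu$ satisfying Assumption 3.2 gives
$$\mathbb E[\mathrm{Regret}(K)]\ge c\min\Big\{K,\ d\sqrt{K\min\{S,\sqrt H\}}\Big\}.$$
This includes algorithms that adapt within an episode.

**Remark 5.2.** Taking $d=9$ and $S=\lceil\sqrt H\rceil$ rules out every bound of the form $\mathrm{poly}(d,\log(SAHK))\sqrt K$. This remains true if an additive term polynomial in $d,S,A,H$ is allowed. In Ji et al. (2023), horizon-free learning costs a logarithm of $S$. Here it costs at least $\sqrt S$.

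### 5.2 Regret upper bound

**Theorem 5.3.** Under Assumptions 3.1 and 3.2, there is an algorithm with
$$\mathbb E[\mathrm{Regret}(K)]\le Cp\,\iota\sqrt{d\big((d+p)\iota+\log A\big)\,K\min\{S,\sqrt H\}}+Cp\,(dS\iota)^4H^5 .$$

Combining the two theorems with $p=1$ gives the following.

**Corollary 5.4.** Let $d,S,H$ be as in Theorem 5.1, and let $K\ge d^6S^8H^{10}$. Over instances with a fixed known reward and $A\le2^d$, the minimax regret is
$$\tilde\Theta\Big(d\sqrt{K\min\{S,\sqrt H\}}\Big).$$

**Remark 5.5.** Earlier methods give two upper bounds in this setting. Ignoring the sharing gives the leading term $d\sqrt{HK}$. Viewing the model as a linear mixture MDP of dimension $dS$ and applying Ji et al. (2023) gives $dS\sqrt K$. The better of these is $dm\sqrt K$, while the linear bandit lower bound is $d\sqrt K$. The true rate $d\sqrt{mK}$ is the geometric mean of these two.

**Remark 5.6.** For adversarial linear rewards and $A\le2^d$, Theorem 5.3 has leading term $\tilde O(d^2\sqrt{mK})$. The adversary therefore does not change the exponent of $H$ or $S$. We do not claim that the power of $d$ is optimal in this case.

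## 6 Proof Overview

This section explains the arguments. Complete proofs are in the appendices.

**The lower bound.** Take $q=1$. The scheduled cell is reached with probability $1/H$ per step, and its sign has bias $\delta$. These visits supply $O(\delta^2)$ information per episode. Other cells are visited often, but their bias is diluted to about $\delta n/H$. They supply $O(\delta^2n^2/H)$ information per episode. For $n\lesssim\sqrt H$, the agent must therefore solve $n$ bandit problems with a total information budget of $O(K\delta^2)$.

**The upper bound.** Put $\bar r^k=\mathbb E_kr^k$. The regret against $\pi^\circ$ equals
$$\underbrace{\sum_k\langle z^{\pi^\circ,\mu},r^k-\bar r^k\rangle}_{I_1}+\underbrace{\sum_k\langle z^{\pi^k,\mu},\bar r^k-r^k\rangle}_{I_2}+\underbrace{\sum_k\langle z^{\pi^\circ,\mu}-z^{\pi^k,\mu},\bar r^k\rangle}_{I_3}.\tag{6.1}$$

**Bounding $I_1$.** This term is at most a sum of $H$ maxima of martingales with increments of size $1/H$. It contributes $\sqrt{K\log(SA)}$.

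**Bounding $I_2$.** This term has nonzero mean only if the reward and the trajectory both carry information about $\mu$. Its mean is at most $\log|\mathcal M|$.

**Bounding $I_3$.** We compare this term with the information gained about a small target. The target consists of one randomly chosen transition of the benchmark and the value function that follows it. The comparison rests on the next lemma.

**Lemma 6.1 (Decoupling).** Let $(\kappa,\phi,Q,f,\Delta)$ be a finitely supported random tuple with
$$\kappa\in[0,1],\quad \phi\in\mathbb R^d,\quad Q:\mathcal S\to(0,\infty),\quad f:\mathcal S\to[-1,1],\quad \Delta:\mathcal S\to\mathbb R^d .$$
Let $\sigma>0$. Suppose that $\sum_sQ(s)\le2$ and $\sum_sQ(s)f(s)^2\le\sigma^2$ whenever $\kappa>0$. Let primes denote an independent copy of the tuple. Then
$$\Big(\mathbb E\,\kappa\sum_sf(s)\langle\phi,\Delta(s)\rangle\Big)^2\le d\min\{6\sigma,S\sigma^2\}\cdot\mathbb E\,\kappa'\sum_s\frac{\langle\phi',\Delta(s)\rangle^2}{Q'(s)} .$$

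Think of $H$ steps, each with variance $\sigma^2=1/H$. A coefficient $d\sigma^2$ in the lemma would give horizon-free regret, and a coefficient $d$ would give $\sqrt H$. The coefficient $d\sigma$ gives $H^{1/4}$.

## 7 Conclusion

In linear mixture MDPs, sharing the unknown parameter across steps suffices for regret logarithmic in $H$ and $S$. In linear MDPs it leaves a factor $\min\{\sqrt S,H^{1/4}\}$, which is optimal in the leading term.

The lower bound relies on known variation of the features, so it is consistent with Zhang et al. (2024). The upper bound is not computationally efficient, assumes an oblivious adversary, and has an additive term polynomial in $S$. Its leading term also depends polynomially on the reward dimension $p$. Removing these restrictions is left open.

## A Proofs of the Lemmas in Sections 4 and 6

### A.1 Proof of Lemma 4.1

The numbers (4.1) are nonnegative and sum to $1$. Write $\mathbb R^d=\mathbb R^5\times\mathbb R^q\times\mathbb R^3$, and set
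$$\mu(j,b)=\Big(\tfrac12\big(1,j,\|j\|_2^2\big),\ \tfrac{b\delta}{2q}\theta_j,\ 0\Big),\qquad \mu(\mathsf{win})=(0,0,e_1+e_2),\qquad \mu(\mathsf{lose})=(0,0,e_3).$$
For a live state at step $h$, with $i=i_h$, give action $a$ the feature
$$\Big(\tfrac{1-n/H}{Z_i}\big(\|i\|_2^2,-2i,1\big)+\tfrac1H(1,0,0,0,0),\ \tfrac aH,\ 0\Big).$$
Its inner product with $\mu(j,b)$ is (4.1). Use the feature $(0,0,e_1)$ at $\mathsf{win}$, the feature $(0,0,e_2)$ at a positive hit, and the feature $(0,0,e_3)$ at a negative hit or at $\mathsf{lose}$. The reward is $1/H$ times the coordinate $e_1$ of the last block.

At most $24t^2+2\le26t^2$ lattice points lie at $\ell_\infty$-distance $t\ge1$ from $i$. Hence $\sum_{j\ne i}\|i-j\|_2^{-2}\le26\ell$. Since $Z_i\le3\ell^2n$, we get $\sum_{j\ne i}1/\beta_i(j)\le78\ell^3n=78n^2$. ∎

### A.2 Proof of Lemma 4.2

A policy that is greedy for a $1/(KH)$-approximation of the optimal action-value function loses at most $2/K$ in value. Replacing the best policy in hindsight by $\pi^\circ$ therefore changes the regret by at most $2$.

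Apply Lemma C.1 conditionally on $\omega$, once for each state $s$. It shows that all $G_k$ equal $1$ with probability at least $1-1/K$. An agent who knows the prior can run Algorithm 1 pretending that all bits equal $1$, and act arbitrarily if this gives a history of probability zero. The two processes can be coupled to agree until some $G_k$ is $0$. Regret lies in $[-K,K]$, so this costs at most $2$.

There are finitely many environments and finitely many deterministic algorithms that play deterministic policies. By the minimax theorem, one randomized algorithm has expected regret at most $R+4$ in every environment of the finite game.

On a general instance, run this algorithm after rounding each observed reward to its net. This changes the regret by at most $2$. Replacing $\mu$ by a nearest point of $\mathcal M$ changes each transition law by at most $1/(HK^2)$ in $\ell_1$. It thus changes each value by at most $1/K^2$, and the law of the interaction by at most $1/K$ in total variation. The expected regret changes by at most an absolute constant. ∎

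### A.3 Proof of Lemma 6.1

Let $\lambda(s)>0$ be any weight determined by the tuple such that $\lambda(s)\ge f(s)^2$ whenever $\kappa>0$. Put
$$\Sigma=\mathbb E\,\kappa\phi\phi^\top,\qquad \Lambda_s=\mathbb E\,\kappa\lambda(s)\phi\phi^\top .$$
These matrices have a common range, which contains $\phi$ whenever $\kappa>0$. All inverses are taken on this range. When $\kappa>0$, averaging over the independent copy gives
$$\langle\phi,\Delta(s)\rangle=\mathbb E'\big[\kappa'\lambda'(s)\,(\phi^\top\Lambda_s^{-1}\phi')\,\langle\phi',\Delta(s)\rangle\big].$$
Substitute this into the left side of the lemma, and apply Cauchy–Schwarz together with $\kappa\le1$. The desired inequality follows with coefficient
$$\Gamma=\mathbb E\,\kappa\kappa'\sum_sQ'(s)\lambda'(s)^2f(s)^2(\phi^\top\Lambda_s^{-1}\phi')^2 .$$
Since $\mathbb E\,\kappa f(s)^2\phi\phi^\top\preceq\Lambda_s$, averaging over the unprimed tuple and then dropping the primes gives
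$$\Gamma\le\mathbb E\,\kappa\sum_sQ(s)\lambda(s)^2\,\phi^\top\Lambda_s^{-1}\phi .$$

First choose $\lambda(s)=\sigma+f(s)^2$. Then $\Lambda_s\succeq\sigma\Sigma$, and on $\{\kappa>0\}$,
$$\sum_sQ(s)\lambda(s)^2\le2\sigma^2\sum_sQ(s)+2\sum_sQ(s)f(s)^4\le6\sigma^2 .$$
Hence $\Gamma\le6\sigma\,\mathbb E\,\kappa\phi^\top\Sigma^{-1}\phi\le6\sigma d$.

Next choose $\lambda(s)=\sigma^2/Q(s)$, which is at least $f(s)^2$ on $\{\kappa>0\}$. Then
$$\Gamma\le\sigma^2\sum_s\mathbb E\,\kappa\lambda(s)\phi^\top\Lambda_s^{-1}\phi\le\sigma^2Sd .\qquad∎$$

## B Proofs of the Main Results

### B.1 Proof of Theorem 5.1

Choose the largest $\ell$ with $2\ell^3+2\le S$ and $78\ell^6\le H$. Then $\ell\ge2$, and maximality gives $n=\ell^3\ge cm$. Use the instance of Section 4.1, padded with unreachable states that lead to $\mathsf{lose}$. Set
$$\delta=\min\Big\{\frac12,\ \frac q9\sqrt{\frac nK}\Big\}.$$
Let $\mathsf P_\theta$ be the law of the whole interaction. Let $\theta^{j,l}$ be $\theta$ with the sign of $\theta_{j,l}$ reversed.

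**Step 1: regret in terms of wrong signs.** Let $E_{k,h}$ be the event that the state at step $h$ of episode $k$ is live. From a live state, the next state is a hit with probability exactly $1/H$, whatever the action. Therefore, for $h\le L$,
$$\mathsf P_\theta(E_{k,h})=(1-1/H)^{h-1}\ge2/3 .$$

From a live state at step $h$, a positive hit has probability $\frac1{2H}\big(1+\delta\langle a,\theta_{i_h}\rangle/q\big)$. It earns $(H-h-1)_+/H$ in total, which is at least $1/2$ for $h\le L$. The probability of being live does not depend on the policy, so $a=\theta_{i_h}$ is optimal. Each wrong coordinate lowers the probability of a positive hit by $\delta/(Hq)$. Hence
$$\mathbb E_\theta[\mathrm{Regret}(K)]\ge\frac{\delta}{2Hq}\sum_{k=1}^K\sum_{h=1}^L\sum_{l=1}^q\mathsf P_\theta\big(E_{k,h},\ a^k_{h,l}\ne\theta_{i_h,l}\big).\tag{B.1}$$

**Step 2: the information budget.** Reversing $\theta_{j,l}$ affects only transitions from live states. It changes the probabilities of $(j,+1)$ and $(j,-1)$ by $\delta/(Hq)$ each. Under either parameter, these probabilities are at least $1/(4H)$ if $j=i_h$, and at least $\beta_{i_h}(j)/4$ otherwise.

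By $\mathrm{KL}\le\chi^2$, the divergence of one transition is at most
$$8\Big(\frac\delta{Hq}\Big)^2\times\begin{cases}H,&j=i_h,\\ 1/\beta_{i_h}(j),&j\ne i_h.\end{cases}$$
By Lemma 4.1 and $78n^2\le H$, these bounds sum over $j$ to at most $16\delta^2/(Hq^2)$. The chain rule over the $KH$ transitions gives, for every $\theta$ and $l$,
$$\sum_j\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta^{j,l}})\le16K\delta^2/q^2 .$$
Pinsker's inequality and Cauchy–Schwarz then give
$$\frac1n\sum_j\mathrm{TV}(\mathsf P_\theta,\mathsf P_{\theta^{j,l}})\le\sqrt{\frac{8K\delta^2}{nq^2}}\le\frac13 .\tag{B.2}$$

**Step 3: averaging.** Fix $k$, $l$ and $h\le L$, and put $\theta'=\theta^{i_h,l}$. The events $\{a^k_{h,l}\ne\theta_{i_h,l}\}$ and $\{a^k_{h,l}\ne\theta'_{i_h,l}\}$ are complementary. Thus
$$\mathsf P_\theta\big(E_{k,h},a^k_{h,l}\ne\theta_{i_h,l}\big)+\mathsf P_{\theta'}\big(E_{k,h},a^k_{h,l}\ne\theta'_{i_h,l}\big)\ge\frac23-\mathrm{TV}(\mathsf P_\theta,\mathsf P_{\theta'}).$$

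Average over uniform $\theta$, and sum over $h\le L$. Every cell appears equally often in the schedule, so (B.2) applies. For each $(k,l)$, the sum over $h$ in (B.1) has average at least $L/6\ge H/24$. Some $\theta$ therefore has expected regret at least $K\delta/48$. Since $q\ge d/9$ and $n\ge cm$, the theorem follows. ∎

### B.2 Proof of Theorem 5.3

By Lemma 4.2, it suffices to bound the mean of (6.1) for Algorithm 1 under an arbitrary prior. We repeatedly use the chain rule in the following form. If a random variable $Y$ takes at most $N$ values, then
$$\mathbb E\sum_k\mathbb I_k(Y;O_k)\le\log N.\tag{B.3}$$

**Step 1: the terms $I_1$ and $I_2$.** The restriction of an occupancy measure to one step is a probability vector. Hence Lemma C.3(c) gives
$$\mathbb EI_1\le\sum_h\mathbb E\max_{s,a}\sum_k(r^k_h-\bar r_h^k)(s,a)\le\sqrt{K\log(SA)/2}.$$

Given $\mathcal F_k$, the policy $\pi^k$ is independent of $(\mu,r^k)$. Put $z^\mu=\mathbb E_k[z^{\pi^k,\mu}\mid\mu]$ and $\bar z=\mathbb E_kz^\mu$. Then
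$$\mathbb E_k\langle z^{\pi^k,\mu},\bar r^k-r^k\rangle=\mathbb E_k\big\langle z^\mu-\bar z,\ \bar r^k-\mathbb E_k[r^k\mid\mu]\big\rangle .$$
Let $\eta(\mu)$ be the total variation distance between the laws of $O_k$ given $(\mathcal F_k,\mu)$ and given $\mathcal F_k$. The first argument of the inner product has $\ell_1$-norm at most $2H\eta$. The second has supremum norm at most $\eta/H$. By Pinsker's inequality, the display is at most $2\mathbb E_k\eta^2\le\mathbb I_k(\mu;O_k)$. Thus (B.3) gives $\mathbb EI_2\le CSd\iota$.

**Step 2: reducing $I_3$ to one basic reward.** Given $\mathcal F_k$, let $\mu'$ be an independent posterior sample of $\mu$. The pair $(\pi^\circ,\mu')$ has the same conditional law as $(\pi^k,\mu)$. Write
$$z^\circ=z^{\pi^\circ,\mu},\qquad z'=z^{\pi^\circ,\mu'},\qquad D_{k,\alpha}=\mathbb E_k\langle z^\circ-z',g_\alpha\rangle .$$
Note that $\mathbb E_kz'=\bar z$. Applying (4.2) to $\bar r^k$ gives
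$$\mathbb EI_3\le p\max_\alpha\mathbb E\sum_k|D_{k,\alpha}|.\tag{B.4}$$
From now on, fix $\alpha$ and write $D_k=D_{k,\alpha}$. Let $V_h$ be the value function of $\pi^\circ$ for the reward $g_\alpha$ under $\mu$.

**Step 3: the learning targets.** Suppose that $g_\alpha$ is supported on step $t$. Then:

- $V_h=0$ for $h>t$;
- $V_t$ is determined by $\pi_t^\circ$;
- $V_h(s)=\langle\phi_h(s,\pi^\circ_h(s)),v_h\rangle$ for $h<t$, with $\|v_h\|_2\le\sqrt d$.

Round $v_h$ and clip to $[0,1]$. This gives functions $U_h:\mathcal S\to[0,1]$, determined by $\omega$, with $\|U_h-V_h\|_\infty\le1/(KH)$. They lie in a fixed set of log-cardinality at most $C(d+p)\iota$.

For $x=(h,s,a)$, let $\sigma^2(x)$ be the variance of $V_{h+1}$ under $\mathbb P_\mu(\cdot|x)$. Under $\pi^\circ$, the sequence $(V_h(s_h))_{h\le t}$ is a $[0,1]$-valued martingale. Therefore
$$\sum_xz^\circ(x)\sigma^2(x)\le1/4.$$

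Let $J=\lceil\log_4H\rceil$, so that $H\le4^J<4H$. Say that $x$ has *level* $j\in\{0,\dots,J-1\}$ if $4^{-j-1}<\sigma^2(x)\le4^{-j}$, and level $J$ otherwise. Level $j$ has $z^\circ$-mass at most $4^j$. For $j<J$ this follows from the variance bound. For $j=J$ it holds because the total mass is $H$.

Given $\omega$, and independently of the interaction, draw $Y_j$ as follows. For each $x=(h,s,a)$ of level $j$, it equals $(x,U_{h+1})$ with probability $4^{-j}z^\circ(x)$. With the remaining probability it equals $\bot$. The target $Y_j$ does not depend on $k$. The logarithm of its number of values is at most
$$\mathcal E=C\big((d+p)\iota+\log A\big).$$

**Step 4: confidence widths.** Put $w_k(x)=2SB\|\phi_x\|_{\Sigma_k^{-1}}$. Any two parameters in $\mathcal C_k$ give transition laws at $x$ within $\ell_1$-distance $w_k(x)$.

We have $\det\Sigma_{k+1}\ge(1+u_k)\det\Sigma_k$, where $u_k=\max_h\|\phi_{x_h^k}\|^2_{\Sigma_k^{-1}}\le1$. Also, $u_k\le2\log(1+u_k)$ and $\log\det\Sigma_{K+1}\le d\log(1+KH)$. Hence, on every sample path,
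$$\sum_k\max_hw_k(x_h^k)^2\le W:=C(dS\iota)^2,$$
where we take $W\ge S^2$.

Set $\rho=1/(H^2\sqrt W)$, so that $\rho\le1/(SH)$. Call $x$ *known* in episode $k$ if $w_k(x)\le\rho$. Define
$$\nu_k=\sum_{x\text{ not known}}\bar z(x),\qquad \bar w_k=\sum_x\bar z(x)w_k(x).$$
The measure $\bar z$ gives the conditional probabilities of the actual visits in episode $k$. Therefore
$$\mathbb E\sum_k\nu_k\le\frac{HW}{\rho^2}=H^5W^2,\qquad \rho H\,\mathbb E\sum_k\bar w_k\le\rho H^2\sqrt{KW}=\sqrt K.\tag{B.5}$$

In Steps 5 and 6, fix $k$ and a history with $G_k=1$. The posterior of $\mu$ is then supported in $\mathcal C_k$. Put
$$\bar{\mathbb P}=\mathbb E_k\mathbb P_\mu,\qquad Q_x(s)=\bar{\mathbb P}(s|x)+\frac1{SH}.$$
For a value $y$ of $Y_j$, define
$$\Delta_y=\mathbb E_k[\mu\mid Y_j=y]-\mathbb E_k\mu,\qquad \chi_y(x)=\mathbf 1\{x\text{ known}\}\sum_s\frac{\langle\phi_x,\Delta_y(s)\rangle^2}{Q_x(s)} .$$
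Finally, let $\Psi_{k,j}=\mathbb E_k\sum_x\bar z(x)\chi_{Y_j}(x)$.

**Step 5: one episode.** We claim that
$$|D_k|\le\sum_{j=0}^J\sqrt{48\,dm\,\Psi_{k,j}}+\nu_k+2\rho H\bar w_k+\frac2K.\tag{B.6}$$

Put $e(x)=[(\mathbb P_\mu-\mathbb P_{\mu'})V_{h+1}](x)$. Then $|e(x)|\le1$ always, and $|e(x)|\le\rho$ for known $x$. Lemma C.2 gives
$$D_k=\mathbb E_k\sum_xz'(x)e(x),\qquad \mathbb E_k\|z^\circ-z'\|_1\le H\bar w_k .$$

Let $\bar z^\circ=\mathbb E_kz^\circ$, and define
$$\kappa(x)=\mathbf 1\{x\text{ known}\}\min\{1,\bar z(x)/\bar z^\circ(x)\},$$
with $\kappa(x)=0$ if $\bar z^\circ(x)=0$. Then $\kappa\bar z^\circ\le\bar z$, and
$$\sum_{x\text{ known}}(1-\kappa(x))\bar z^\circ(x)\le\|\bar z^\circ-\bar z\|_1\le H\bar w_k .$$

Modify the formula for $D_k$ in four stages.

1. Discard the $x$ that are not known. This costs at most $\nu_k$.
2. Replace $z'$ by $z^\circ$, and then by $\kappa z^\circ$. Each replacement costs at most $\rho H\bar w_k$.
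3. Average out $\mu'$, which replaces $\mathbb P_{\mu'}$ by $\bar{\mathbb P}$. This is exact, since $\mu'$ is independent of $\omega$.
4. Replace $V_{h+1}$ by $U_{h+1}$. This costs at most $2/K$.

What remains is $\sum_j4^jT_j$. Here, writing $Y_j=(X,U)$ and counting $\bot$ as zero,
$$T_j=\mathbb E_k\,\kappa(X)[(\mathbb P_\mu-\bar{\mathbb P})U](X)=\mathbb E_k\,\kappa(X)\sum_sf(s)\langle\phi_X,\Delta_{Y_j}(s)\rangle,$$
with $f=U-[\bar{\mathbb P}U](X)$. The second equality follows by conditioning on $Y_j$ and using $\sum_s\langle\phi_X,\Delta_{Y_j}(s)\rangle=0$.

Suppose that $\kappa(X)>0$. Then $X$ is known and has level $j$, so
$$\sum_sQ_X(s)f(s)^2\le\mathrm{Var}_{\mathbb P_\mu(\cdot|X)}(U)+\rho+\frac1H\le2\cdot4^{-j}+\frac2{(KH)^2}+\frac2H\le16\cdot4^{-j}.$$
The last inequality uses $1/H\le4\cdot4^{-j}$. Also, $\sum_sQ_X(s)\le2$.

Apply Lemma 6.1 to $(\kappa(X),\phi_X,Q_X,f,\Delta_{Y_j})$, with $\sigma=4\cdot2^{-j}$ and with $\kappa=0$ on $\bot$. In the independent copy, $X'=x$ has probability at most $4^{-j}\bar z^\circ(x)$. Since $\kappa\bar z^\circ\le\bar z$, we obtain
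$$(4^jT_j)^2\le16^j\,d\min\{24\cdot2^{-j},\,16S\,4^{-j}\}\cdot4^{-j}\Psi_{k,j}\le48\,dm\,\Psi_{k,j},$$
where we used $2^j\le2\sqrt H$. This proves (B.6).

**Step 6: comparison with information gain.** Write $Y=Y_j$. We claim that
$$\Psi_{k,j}\le26\,\mathbb I_k(Y;O_k)+\frac6S\,\mathbb I_k(\mu;O_k).\tag{B.7}$$

Write $x_h=x_h^k$, and let $F(y,O_k)=\sum_h\chi_y(x_h)$. Since $\chi_y(x)\le SH\rho^2$, we have $0\le F\le1$. The mean of $F$ under the product of the marginal laws of $Y$ and $O_k$ is $\Psi_{k,j}$. Lemma C.3(b) therefore gives
$$\Psi_{k,j}\le2\,\mathbb E_kF(Y,O_k)+2\,\mathbb I_k(Y;O_k).\tag{B.8}$$

Let $\mathcal G_h=(\pi^k,x_1,\dots,x_h)$. Let $M_h$ be the conditional law of $s^k_{h+1}$ given $(\mathcal G_h,Y)$, and let $N_h$ be its conditional law given $\mathcal G_h$. The chain rule gives
$$\sum_h\mathbb E_k\mathrm{KL}(M_h\|N_h)\le\mathbb I_k(Y;O_k).$$
The corresponding predictions from the start of the episode are $M_h^0=\langle\phi_{x_h},\mathbb E_k[\mu\mid Y]\rangle$ and $N_h^0=\bar{\mathbb P}(\cdot|x_h)$.

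Suppose that $x_h$ is known. All four laws are mixtures over a set of $\ell_1$-diameter at most $\rho\le1/(SH)$. In particular, $M_h,N_h\le Q_{x_h}$ pointwise. By Lemma C.3(a),
$$\sum_s\frac{(M_h(s)-N_h(s))^2}{Q_{x_h}(s)}\le4\sum_s\big(\sqrt{M_h(s)}-\sqrt{N_h(s)}\big)^2\le4\,\mathrm{KL}(M_h\|N_h).$$
Splitting $M_h^0-N_h^0$ into three differences yields
$$\chi_Y(x_h)\le12\,\mathrm{KL}(M_h\|N_h)+3SH\big(\|M_h-M_h^0\|_1^2+\|N_h-N_h^0\|_1^2\big).$$

Two mixtures over a set of diameter $\rho$ differ by at most $\rho$ times the total variation distance between their mixing laws. By Pinsker's inequality, the two squared norms, restricted to the event that $x_h$ is known, have means at most
$$\frac{\rho^2}2\mathbb I_k(\mu;\mathcal G_h\mid Y)\qquad\text{and}\qquad\frac{\rho^2}2\mathbb I_k(\mu;\mathcal G_h).$$
Given $\mathcal F_k$ and $\mu$, the variables $\mathcal G_h$ and $Y$ are independent. Hence both mutual informations are at most $\mathbb I_k(\mu;O_k)$. Summing over $h$ gives
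$$\mathbb E_kF(Y,O_k)\le12\,\mathbb I_k(Y;O_k)+3SH^2\rho^2\,\mathbb I_k(\mu;O_k).$$
Together with (B.8) and $\rho\le1/(SH)$, this proves (B.7).

**Step 7: summation.** By (B.3), (B.7) and $\log|\mathcal M|\le CSd\iota$,
$$\mathbb E\sum_kG_k\Psi_{k,j}\le26\,\mathcal E+Cd\iota\le C\mathcal E .$$
Episodes with $G_k=0$ contribute at most $1$ to $\mathbb E\sum_k|D_k|$. Sum (B.6) over the other episodes, and use Cauchy–Schwarz and (B.5):
$$\mathbb E\sum_k|D_k|\le C(J+1)\sqrt{dm\mathcal EK}+H^5W^2+2\sqrt K+3 .$$
Substitute this into (B.4), and add the bounds of Step 1. Since $J+1\le C\iota$, the theorem follows. ∎

## C Auxiliary Lemmas

**Lemma C.1** (Abbasi-Yadkori et al., 2011, Theorem 2). Let $\phi_t\in\mathbb R^d$ be predictable, with $\|\phi_t\|_2\le1$. Let $y_t\in[0,1]$ have conditional mean $\langle\phi_t,v\rangle$. Put $\Sigma_t=I+\sum_{u\le t}\phi_u\phi_u^\top$ and $\hat v_t=\Sigma_t^{-1}\sum_{u\le t}\phi_uy_u$. With probability at least $1-\varepsilon$, for all $t\ge0$,
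$$\|\hat v_t-v\|_{\Sigma_t}\le\sqrt{d\log(1+t)+2\log(1/\varepsilon)}+\|v\|_2 .$$

**Lemma C.2** (Simulation lemma). Let $V_h$ be the value function of $\pi$ for the reward $r$ under $\mu$. Then
$$\langle z^{\pi,\mu}-z^{\pi,\mu'},r\rangle=\sum_{x=(h,s,a)}z^{\pi,\mu'}(x)\,[(\mathbb P_\mu-\mathbb P_{\mu'})V_{h+1}](x),$$
$$\|z^{\pi,\mu}-z^{\pi,\mu'}\|_1\le H\sum_xz^{\pi,\mu'}(x)\,\|\mathbb P_\mu(\cdot|x)-\mathbb P_{\mu'}(\cdot|x)\|_1 .$$

*Proof.* For the identity, telescope the Bellman equations along a trajectory drawn under $\mu'$. For the inequality, take $r$ to be the sign of $z^{\pi,\mu}-z^{\pi,\mu'}$, so that $|V_h|\le H$. ∎

**Lemma C.3** (Standard inequalities).

(a) For distributions $M,N$ on a finite set, both $2\,\mathrm{TV}(M,N)^2$ and $\sum_s(\sqrt{M(s)}-\sqrt{N(s)})^2$ are at most $\mathrm{KL}(M\|N)$.

(b) If $0\le F\le1$, then $\mathbb E_NF\le2\,\mathbb E_MF+2\,\mathrm{KL}(M\|N)$.

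(c) Consider $n$ martingales started at $0$, whose increments lie in predictable intervals of length $b$. Their expected maximum at time $K$ is at most $b\sqrt{K\log(n)/2}$.

*Proof.* Part (a) is Pinsker's inequality and the usual Hellinger bound. For (b), the Donsker–Varadhan inequality and $e^{-u}\le1-u/2$ on $[0,1]$ give $-\mathbb E_MF\le\mathrm{KL}(M\|N)-\frac12\mathbb E_NF$. Part (c) follows from Hoeffding's lemma and the log-sum-exp bound on a maximum. ∎
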